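# SHARP BOUNDS ON THE EXPECTED NUMBER OF EXTREME POINTS OF A RANDOM LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

Berenguer and Smith showed that a nonempty feasible region in $\mathbb R^n$ has at most $2^n$ extreme points on average when independent fair coins set the inequality directions. We strengthen this in three ways, always for arbitrary, possibly degenerate data independent of the coins. For fair coins and $m\ge n$ constraints, the exact maximum of the mean is $2^n\binom mn/\sum_{k\le n}\binom mk$, and we find the exact maximum for faces of every dimension. For fair coins, the bound $2^n$ survives conditioning on the feasible region being bounded, and is then attained for every $m\ge 2n$. For independent biased coins and a nonempty feasible region, we find the best bound that depends only on $n$ and the largest permitted bias.

*Key words:* Random linear program, extreme points, hyperplane arrangement, bounded region, degeneracy.

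May and Smith (1982) and Adler and Berenguer (1981) computed mean face numbers of a feasible region whose hyperplanes are in general position and whose inequality directions are chosen by fair coins. Their formulas rest on the enumeration of Buck (1943). Berenguer and Smith (1986) removed the general position assumption and bounded the mean number of extreme points by $2^n$. They suggested that the cube should bound other averages too. For face numbers this was established by Varchenko (1988) and by Fukuda, Tamura and Tokuyama (1993): the regions of any arrangement in $\mathbb R^n$ have on average at most $2^{n-j}\binom nj$ faces of dimension $j$. These are the best general bounds known to us. We answer three questions that they leave open.

First, the cube bounds ignore the number $m$ of constraints. Theorem 1 gives the exact maximum for all $m\ge n>j$ and shows that general position is the only case of equality. The maximum is always below the cube bound. For extreme points it is exponentially smaller when $m/n$ is fixed below 2.

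Second, the cube bounds include the unbounded regions, which can lower the mean substantially. The $2n$ facet hyperplanes of a cube give a mean of $(4/3)^n$ extreme points over all regions, and $2^n$ over the bounded ones. For $m>n$ hyperplanes in general position, a direct count bounds the latter mean by $2^nm/(m-n)$. The closest refinements we know are those of Bremner, Deza and Xie (2007) and Deza and Xie (2009), which concern general position in dimensions 2 and 3 and yield the bound 4 in the plane. Theorem 2 proves the bound $2^n$ for the bounded regions of every arrangement in every dimension. This is the hardest of our results.

Third, Berenguer and Smith expected strong dependence on the distribution of the data once the symmetry assumption is relaxed. Theorem 3 gives a distribution free bound for independent biased coins and shows that it is best possible.

## 1. The model and a perturbation of its regions

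Let $m\ge n\ge1$. The $m\times n$ matrix $A$, with rows $a_i$, and the vector $b$ have an arbitrary joint distribution. Put $\ell_i(x)=a_i\cdot x-b_i$. The signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$ are independent of one another and of $(A,b)$. They are *fair* if each is uniformly distributed. The feasible region is
$$P=\{x\in\mathbb R^n:\sigma_i\ell_i(x)\ge0,\ i=1,\dots,m\},$$
and $f_j(P)$ is its number of $j$-dimensional faces. Thus $f_0$ counts extreme points.

Each of our bounds has the form $E[f_j(P)\mathbf 1_{\mathcal E}]\le K\Pr(\mathcal E)$ for an event $\mathcal E$. It is therefore enough to prove it for fixed $(A,b)$. A zero row only imposes an independent condition for nonemptiness, so we delete such rows. This leaves at most $m$ hyperplanes $H_i=\{\ell_i=0\}$, which may be parallel or repeated.

Write $H_S=\bigcap_{i\in S}H_i$, with $H_\emptyset=\mathbb R^n$. A nonempty $H_S$ is a *flat*. The *regions* are the closures of the components of the complement of the hyperplanes. The data are in *general position* if every $n$ of the $m$ original rows are independent and no $n+1$ hyperplanes share a point.

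**Lemma 1.** *Let the signs be fair. The affine hull of a nonempty $P$ is a flat. Given that this flat is $X$, the set $P$ is uniformly distributed over the regions cut out in $X$ by the hyperplanes not containing $X$.*

**Proof.** The affine hull is defined by the constraints that vanish on all of $P$, so it is a flat. Let $I=\{i:H_i\supseteq X\}$. We claim that the hull equals $X$ exactly when

1. the constraints in $I$ have solution set $X$, and
2. the other constraints hold strictly at some point of $X$.

These conditions are clearly sufficient. Conversely, if the hull is $X$, a relative interior point of $P$ satisfies (2). Near that point $P$ coincides with the convex set defined by $I$, which gives (1). The two conditions involve disjoint sets of coins, and the sign choices satisfying (2) correspond bijectively to the regions in $X$. □

We handle degeneracy with the lexicographic perturbation of Charnes (1952), applied inward to all regions at once. For a region $C$ with sign vector $\sigma$, put
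$$C^\varepsilon=\{x:\sigma_i\ell_i(x)\ge\varepsilon^i\text{ for all }i\}.$$
Throughout, $\varepsilon>0$ is sufficiently small.

**Definitions.** An index set $S$ is *independent* if its rows are linearly independent. If also $H_k\supseteq H_S$, there is a unique expansion $\ell_k=\sum_{i\in S}c_i\ell_i$. An independent set $S$ is *unbroken* if, for each such $k\notin S$, some $i<k$ has $c_i\ne0$.

These are the classical sets without broken circuits (see Björner (1992)). By uniqueness of the expansion, subsets of unbroken sets are unbroken.

**Lemma 2.** *Let $S$ be independent and $\tau\in\{\pm1\}^S$. Suppose that $\ell_i(x^\varepsilon)=\tau_i\varepsilon^i$ for $i\in S$, and that $x^\varepsilon\to x$ as $\varepsilon\to0$, where every hyperplane through $x$ contains $H_S$. Then $x^\varepsilon$ belongs to some $C^\varepsilon$ if and only if $S$ is unbroken. In that case $C$ is unique, and the constraints tight at $x^\varepsilon$ are exactly those in $S$.*

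**Proof.** Let $k\notin S$. If $\ell_k(x)\ne0$, then $|\ell_k(x^\varepsilon)|>\varepsilon^k$. Otherwise $\ell_k(x^\varepsilon)=\sum_{i\in S}c_i\tau_i\varepsilon^i$, and the least $i$ with $c_i\ne0$ dominates the sum. Its absolute value exceeds $\varepsilon^k$ if $i<k$, and is less than $\varepsilon^k$ if $i>k$. □

**Lemma 3.** *Each $C^\varepsilon$ is nonempty, and is bounded exactly when $C$ is. The constraints tight at any of its points are independent. For each face $G$ of $C$, some face of $C^\varepsilon$ has a tight set $T$ with $H_T=\operatorname{aff}G$. In particular, $f_j(C)\le f_j(C^\varepsilon)$.*

**Proof.** A fixed interior point of $C$ lies in $C^\varepsilon$, and the two sets have the same recession cone. Suppose a minimal dependent set, with relation $\sum c_ia_i=0$, were tight at a point. Then $\sum c_i\sigma_i\varepsilon^i=-\sum c_ib_i$. Up to scaling there are finitely many such polynomial equations, and none holds for small $\varepsilon>0$.

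Let $x$ be a relative interior point of $G$, and let $I$ be its tight set in $C$. The polyhedron defined by the perturbed constraints in $I$ has a minimal face
$$\{y:\sigma_i\ell_i(y)=\varepsilon^i,\ i\in T\},$$
where $T$ is a maximal independent subset of $I$. This face contains a point within $O(\varepsilon)$ of $x$, at which the constraints outside $I$ hold strictly. Hence $T$ defines a face of $C^\varepsilon$, and $H_T=H_I=\operatorname{aff}G$. Distinct faces $G$ give distinct sets $T$. □

## 2. The exact bound for a given number of constraints

Put $N(m,n)=\sum_{k=0}^n\binom mk$, and for $0\le j\le n\le m$ define
$$\varphi_j(m,n)=\frac{2^{n-j}}{N(m,n)}\sum_{k=0}^n\binom mk\binom k{n-j}
=2^{n-j}\binom m{n-j}\frac{N(m-n+j,j)}{N(m,n)}.$$

**Theorem 1.** *Let the signs be fair and let $0\le j<n\le m$. For every distribution of $(A,b)$,*
$$E[f_j(P)\mid P\ne\emptyset]\le\varphi_j(m,n)<2^{n-j}\binom nj .$$
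*Equality holds on the left if and only if the data are almost surely in general position. In particular, the largest possible mean number of extreme points is $2^n\binom mn/N(m,n)$.*

For example, $\varphi_0(n+1,n)\sim n/2$, and $\varphi_0(3n/2,n)<2\,(1.84)^n$ for even $n$.

The proof uses two lemmas. Let $w_k$ be the number of unbroken sets of size $k$. The case $t=0$ of the first lemma is a form of the region count of Zaslavsky (1975). Counting regions through nearest points is also known (Klivans and Swartz (2011), Kabluchko (2023)).

**Lemma 4.** *For $0\le t\le n$, summing over all regions,*
$$\sum_C f_{n-t}(C^\varepsilon)=2^t\sum_{k=0}^n\binom kt w_k .$$

**Proof.** For a point $o$ and an independent set $S$, let $x_S$ be the orthogonal projection of $o$ on $H_S$, and write $x_S-o=\sum_{i\in S}y_ia_i$. By avoiding finitely many hyperplanes we can choose $o$ so that, for every $S$, all $y_i$ are nonzero and every hyperplane through $x_S$ contains $H_S$. The projection of $o$ on $\{\ell_i=\tau_i\varepsilon^i,\ i\in S\}$ tends to $x_S$, and its multipliers have the signs of the $y_i$.

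Consider a face of some $C^\varepsilon$ with tight set $T$, where $|T|=t$. It has a unique point nearest to $o$. If this point has tight set $S\supseteq T$, it is the projection just described, with $\tau=\sigma|_S$. By Lemma 2, $S$ is unbroken. The optimality conditions say that $\tau_iy_i>0$ for $i\in S\setminus T$.

Conversely, choose an unbroken $S$, a $t$-subset $T$, and any signs on $T$. The optimality conditions fix the signs on $S\setminus T$. Lemma 2 then supplies exactly one face with this nearest point. Counting these choices gives the formula. □

**Lemma 5.** *The regions formed by at most $m$ hyperplanes in $\mathbb R^n$, where $m\ge n$, have on average at most $\varphi_j(m,n)$ faces of dimension $j$. For $j<n$, equality requires $m$ hyperplanes in general position.*

**Proof.** Put $t=n-j$. By Lemmas 3 and 4, the average is at most $2^t\sum_k\binom ktw_k/\sum_kw_k$. Since subsets of unbroken sets are unbroken, $(k+1)w_{k+1}\le(m-k)w_k$. Thus $\rho_k=w_k/\binom mk$ is nonincreasing, and
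$$\Big(\sum_kw_k\Big)\sum_k\binom mk\binom kt-N(m,n)\sum_kw_k\binom kt
=\sum_{k<l}\binom mk\binom ml(\rho_k-\rho_l)\Big[\binom lt-\binom kt\Big]\ge0,$$
where the indices run from $0$ to $n$. This is the required bound.

If $t\ge1$ and equality holds, the term $(k,l)=(0,n)$ forces $\rho_n=\rho_0=1$. Every $n$-subset of $\{1,\dots,m\}$ is then unbroken, hence independent. No $n+1$ hyperplanes share a point, since deleting the least of their indices would leave a set that is not unbroken. □

**Proof of Theorem 1.** We have
$$N(m,n)=2N(m-1,n-1)+\frac{m-n}{n}\binom{m-1}{n-1}\le\frac{2m}{n}N(m-1,n-1).$$
Hence, for $j<n$,
$$\frac{\varphi_j(m,n)}{\varphi_j(m-1,n-1)}=\frac{2m\,N(m-1,n-1)}{(n-j)N(m,n)}\ge1 .$$
Condition on $\operatorname{aff}P=X$, where $X$ has codimension $r$. At most $m-r$ hyperplanes cut $X$. The conditional mean of $f_j$ is zero if $j>n-r$. Otherwise Lemmas 1 and 5 bound it by $\varphi_j(m-r,n-r)\le\varphi_j(m,n)$. This proves the left inequality. The case $X=\mathbb R^n$ always has positive probability, so the inequality is strict for data not in general position.

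In general position every nonempty $P$ is one of the $N(m,n)$ regions. Each of the $\binom m{n-j}$ flats of dimension $j$ is cut into $N(m-n+j,j)$ pieces, and each piece is a face of $2^{n-j}$ regions. So equality holds.

Finally, $\varphi_j(m,n)$ is an average, with positive weights, of the numbers $2^{n-j}\binom k{n-j}$ for $0\le k\le n$. This gives the right inequality. □

## 3. A sharp bound for bounded feasible regions

**Theorem 2.** *Let the signs be fair, and let $(A,b)$ have any distribution for which $P$ is nonempty and bounded with positive probability. Then*
$$E[f_0(P)\mid P\text{ is nonempty and bounded}]\le2^n .$$
*The bound is attained for every $m\ge2n$.*

Let $\beta$ be the number of bounded regions of a fixed arrangement. We shall show that their numbers of extreme points sum to at most $2^n\beta$. To do so we single out $\beta$ bases and sort the extreme points into classes indexed by sets $D$ of constraints. A linear independence argument bounds each class by the number of the selected bases that contain $D$.

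We may assume that the rows span $\mathbb R^n$, since otherwise $\beta=0$. A *basis* $B$ is an independent set of size $n$. Let $v_B$ be the point $H_B$, and let $d_i^B$, $i\in B$, be the vectors dual to its rows. For every $k$,
$$\ell_k=\ell_k(v_B)+\sum_{i\in B}(a_k\cdot d_i^B)\,\ell_i. \tag{1}$$

**Definitions.** For $i\in B$, let $k(i,B)$ be the least $k$ with $a_k\cdot d_i^B\ne0$. The index $i$ is *passive* if $k(i,B)<i$, and *active* if $k(i,B)=i$. Let $R(B)$ be the set of passive indices. A *passive basis* is an unbroken basis with $R(B)=B$.

This is internal activity in the sense of matroid theory. The next lemma is a known property of it (Björner (1992), Las Vergnas (2001)), which we prove for completeness.

**Lemma 6.** *If a basis $B'$ contains $R(B)$, then $R(B')\supseteq R(B)$. If $R(B')=R(B)$, then $B'=B$.*

**Proof.** Let $i\in R(B)$ and $k=k(i,B)<i$. In the expansion of $a_k$ in the rows of $B$, the coefficient of $a_i$ is nonzero, and every active index that occurs is at most $k$. So $a_i$ is a combination of rows indexed by $R(B)\setminus\{i\}$ and rows of index less than $i$. Take the inner product with $d_i^{B'}$. Rows of the first kind contribute zero, so $k(i,B')<i$.

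Now suppose $R(B')=R(B)$ and $B'\ne B$. Let $i$ be the least index in exactly one of the two bases, say in $B'$. The expansion of $a_i$ in $B$ uses some $j\in B\setminus B'$. As $j>i$, we get $j\in R(B)\subseteq B'$, a contradiction. □

By Lemmas 2 and 3, the extreme points of the polyhedra $C^\varepsilon$ are exactly the points
$$p(B,\tau)=v_B+\sum_{i\in B}\tau_i\varepsilon^id_i^B,\qquad B\text{ an unbroken basis},\quad\tau\in\{\pm1\}^B .$$
We call them *corners*. Each lies in exactly one $C^\varepsilon$, and its edges there have directions $\tau_id_i^B$, $i\in B$. These incidences do not depend on the small number $\varepsilon$. For $p=p(B,\tau)$ write $B_p=B$ and $v_p=v_B$. Thus $v_p\in C$ is the limit of $p$.

Define
$$\Phi(x)=\sum_k\delta^k|\ell_k(x)|,$$
where $\delta>0$ is fixed so small that, in every sum $\sum_k\pm\delta^ka_k\cdot d_i^B$, the term $k=k(i,B)$ outweighs all the others together. The function $\Phi$ is affine on each region, is nonconstant on each edge of each $C^\varepsilon$, and has bounded sublevel sets. Let $D(p)$ be the set of $i\in B_p$ whose edge *descends* from $p$, meaning that $\Phi$ decreases along it.

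Counting bounded regions by bases of the following kind goes back to Ziegler (1992).

**Lemma 7.** *Every corner satisfies $D(p)\subseteq R(B_p)$. Given an unbroken basis $B$, a set $D\subseteq R(B)$, and signs on $B\setminus R(B)$, exactly one extension $\tau$ of these signs has $D(p(B,\tau))=D$. The number of passive bases is $\beta$.*

**Proof.** The slope of $\Phi$ along edge $i$ at $p=p(B,\tau)$ has the sign of $\tau_i\,\ell_k(p)\,(a_k\cdot d_i^B)$, where $k=k(i,B)$. If $i$ is active, this is positive.

If $i$ is passive, then $k<i$ and $k\notin B$. By (1) and the definition of an unbroken set, the sign of $\ell_k(p)$ depends only on the $\tau_j$ with $j<k$. Once the earlier signs are fixed, exactly one value of $\tau_i$ therefore makes edge $i$ descend. Choosing the signs in increasing order proves the second assertion.

It follows that passive bases correspond bijectively to corners at which all edges descend. Such a corner is the unique maximizer of $\Phi$ on its polyhedron $C^\varepsilon$. One exists exactly when $C$ is bounded. □

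Several corners may have the same limit, so we count only some of them. If $C$ is bounded, call a corner $p$ of $C^\varepsilon$ *marked* when every ascending edge from $p$ ends at a corner $q$ with $v_q\ne v_p$. Let $F(p)$ be the face of $C^\varepsilon$ on which the constraints in $D(p)$ are tight. Its edges at $p$ are the ascending ones.

**Lemma 8.** *Every extreme point of a bounded region $C$ is $v_p$ for some marked corner $p$ of $C^\varepsilon$. If $p$ is marked, then $\Phi(v_q)>\Phi(v_p)$ for every other corner $q$ of $F(p)$.*

**Proof.** By Lemma 3, an extreme point of $C$ is the limit of at least one corner of $C^\varepsilon$. Among these corners, one with the largest value of $\Phi$ is marked.

If an ascending edge with direction $e$ leads from $q$ to $q'$, then $v_{q'}-v_q=se$ with $s\ge0$. Hence $\Phi(v_{q'})\ge\Phi(v_q)$, with equality only if $v_{q'}=v_q$. Since $p$ is the unique minimizer of $\Phi$ on $F(p)$, every other corner of $F(p)$ is reached from $p$ by an ascending path. The first step gives a strict inequality because $p$ is marked. □

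Fix an index set $D$, and let $M_D$ be the set of marked corners with $D(p)=D$. For $p\in M_D$, in a region with sign vector $\sigma$, define a function on bases by
$$u_p(B)=\begin{cases}\prod_{i\in B}\sigma_i&\text{if $B$ is the basis of a corner of }F(p),\\0&\text{otherwise.}\end{cases}$$
It is supported on unbroken bases containing $D$. Similar signed vectors are attached to the bounded regions of a simple arrangement by Hausel and Swartz (2006).

**Lemma 9.** *Suppose that $\zeta=\sum_{p\in M_D}z_pu_p$ vanishes on all passive bases. Let $R=R(B_0)$ for some basis $B_0$, and assume $R\supseteq D$. Then $\zeta$ vanishes on all bases containing $R$.*

**Proof.** Otherwise choose $B\supseteq R$ with $\zeta(B)\ne0$ and with the largest sum of indices. It is unbroken but not passive, so it has an active index $i$. By Lemma 6, $i\notin R$. Put $S=B\setminus\{i\}$ and $d=d_i^B$.

In each $F(p)$, the face on which $S$ is tight is either empty or a segment parallel to $d$. In the second case let its ends have bases $S\cup\{j\}$ and $S\cup\{j'\}$. These two constraints bound the segment from opposite sides, so $\sigma_ja_j\cdot d$ and $\sigma_{j'}a_{j'}\cdot d$ have opposite signs. Each $u_p$, and therefore $\zeta$, satisfies
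$$\sum_{j:\ a_j\cdot d\ne0}\operatorname{sign}(a_j\cdot d)\,\zeta(S\cup\{j\})=0 .$$
So some $j\ne i$ has $a_j\cdot d\ne0$ and $\zeta(S\cup\{j\})\ne0$. Since $i$ is active, $j>i$. This contradicts the choice of $B$. □

We next use the decomposition of Varchenko (1987) and Lawrence (1991). Let $Q$ be a simple $r$-dimensional polytope, and let $\xi$ be a linear function that is nonzero on all its edge directions. At a vertex $q$ with outgoing edge directions $e_1,\dots,e_r$, put $\eta_i=\operatorname{sign}\xi(e_i)$. Then, almost everywhere in the affine hull of $Q$,
$$\mathbf 1_Q=\sum_q\eta_1\cdots\eta_r\,\mathbf 1_{q+\operatorname{cone}(\eta_1e_1,\dots,\eta_re_r)}. \tag{2}$$
In dimension zero we use counting measure, and the identity is trivial.

**Lemma 10.** *Let $R\supseteq D$ be independent. For $p\in M_D$, let $G_p\subseteq H_R$ be the convex hull, possibly empty, of the points $v_q$ for which $q$ is a corner of $F(p)$ and $B_q\supseteq R$. There are functions $g_B$ on $H_R$, independent of $p$, such that*
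$$\sum_{B\supseteq R}u_p(B)g_B=\pm\mathbf 1_{G_p}$$
*almost everywhere on $H_R$, with a sign depending only on $p$.*

**Proof.** Choose $\xi$ nonzero on every $d_i^B$, and put $s_i^B=\operatorname{sign}\xi(d_i^B)$. Let $g_B$ be $\prod_{i\in B\setminus R}s_i^B$ times the indicator of
$$v_B+\operatorname{cone}(s_i^Bd_i^B:i\in B\setminus R).$$
Let $Q$ be the face of $F(p)$ on which $R$ is tight. If $Q$ is empty, both sides of the claimed identity vanish. Otherwise $Q$ is a simple polytope whose affine hull is a translate of $H_R$. At a corner with basis $B$, its edge directions are $\sigma_id_i^B$ for $i\in B\setminus R$.

Apply (2) to $Q$, translate by $O(\varepsilon)$ into $H_R$, and let $\varepsilon\to0$ along a sequence. The corners converge to the points $v_B$, so the indicators of the polytope and of the cones converge almost everywhere. We obtain
$$\mathbf 1_{G_p}=\sum_B\Big(\prod_{i\in B\setminus R}\sigma_i\Big)g_B,$$
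summed over the bases of the corners of $Q$. Multiply by $\prod_{i\in R}\sigma_i$. □

**Lemma 11.** *The size of $M_D$ is at most the number of passive bases containing $D$.*

**Proof.** Otherwise there are coefficients $z_p$, not all zero, such that $\zeta=\sum z_pu_p$ vanishes on all passive bases. Among the $p$ with $z_p\ne0$, choose $p_0$ to minimize $\Phi(v_p)$ and, subject to this, to maximize $|R(B_p)|$. Write $B_0=B_{p_0}$, $v=v_{p_0}$ and $R=R(B_0)$. By Lemma 7, $R\supseteq D$. Lemmas 9 and 10 give
$$\sum_p\pm z_p\mathbf 1_{G_p}=0\quad\text{almost everywhere on }H_R. \tag{3}$$

We examine (3) near $v$. The sets $G_p$ are closed, so only those containing $v$ matter. Suppose $z_p\ne0$ and $v\in G_p$. The function $\Phi$ is affine on $G_p$, and by Lemma 8 every corner $q\ne p$ of $F(p)$ has
$$\Phi(v_q)>\Phi(v_p)\ge\Phi(v).$$
Hence $p$ is itself one of the corners defining $G_p$, and $v_p=v$. In particular $B_p\supseteq R$. Lemma 6 and the choice of $p_0$ give first $R(B_p)=R$, and then $B_p=B_0$.

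Write $p=p(B_0,\tau)$. The set $G_p$ lies in the following orthant of $H_R$:
$$O_p=v+\operatorname{cone}(\tau_id_i^{B_0}:i\in B_0\setminus R).$$
The edges at $p$ indexed by $B_0\setminus R$ ascend, and they keep $R$ tight. As $p$ is marked, none of them shrinks to a point when $\varepsilon\to0$. So $G_p$ contains an initial segment of every generating ray of $O_p$, and coincides with $O_p$ near $v$.

By Lemma 7, different $p\in M_D$ with basis $B_0$ have different signs on $B_0\setminus R$. Their orthants have disjoint interiors in $H_R$. Near $v$ in the interior of $O_{p_0}$, equation (3) therefore reads $\pm z_{p_0}=0$, a contradiction. □

**Proof of Theorem 2.** Each passive basis contains $2^n$ sets $D$. By Lemmas 8, 11 and 7,
$$\sum_{C\text{ bounded}}f_0(C)\le\sum_D|M_D|\le2^n\beta .$$
This holds for every arrangement, and so for the arrangement induced in a flat $X$. (It is trivial if $X$ is a point.) By Lemma 1, given that $P$ is bounded with affine hull $X$, the mean of $f_0(P)$ is at most $2^{\dim X}\le2^n$. Averaging over $X$ proves the bound.

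For $m\ge2n$, take distinct hyperplanes perpendicular to the coordinate axes, at least two for each axis. Every nonempty bounded feasible region is then an $n$-dimensional box. □

## 4. A sharp bound for biased inequality directions

**Theorem 3.** *Let $0<\theta\le\frac12$, and let the independent signs satisfy $\theta\le\Pr(\sigma_i=1)\le1-\theta$ for all $i$. Put $\kappa=1/(\theta(1-\theta))$. For every distribution of $(A,b)$,*
$$E[f_0(P)\mid P\ne\emptyset]\le K_n=\begin{cases}\kappa^{n/2}&n\text{ even},\\2\kappa^{(n-1)/2}&n\text{ odd}.\end{cases}$$
*For each $n$ and $\theta$, no smaller constant is valid for all $m$.*

For $\theta=\frac12$ we recover $K_n=2^n$. Berenguer and Smith charge a region to its lowest point, which here would give only $\theta^{-n}$. We use the lowest and highest points together.

**Proof.** For each zero-dimensional flat $v$, fix a basis $B$ with $v_B=v$, and put $\pi_v=\Pr(v\in P)$. Then $Ef_0(P)=\sum_v\pi_v$. Choose a vector $c$ whose expansion $c=\sum_{i\in B}y_ia_i$ in each of these bases has no zero coefficient. For a given $v$, put $s_i=\Pr(\sigma_iy_i>0)$ for $i\in B$.

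The event $v\in P$ is independent of the signs on $B$. If it occurs and all $\sigma_iy_i$ are positive, then $v$ is the unique minimizer of $c\cdot x$ on $P$. If all are negative, $v$ is the unique maximizer. Therefore
$$\sum_v\pi_v\Big(\prod_{i\in B}s_i+\prod_{i\in B}(1-s_i)\Big)\le2\Pr(P\ne\emptyset).$$
The bracket is affine in each $s_i\in[\theta,1-\theta]$, so its minimum occurs with every $s_i$ at an endpoint. Put $\lambda=\theta/(1-\theta)$. If $h$ of the $s_i$ equal $\theta$ and the rest equal $1-\theta$, the bracket is
$$\kappa^{-n/2}\big(\lambda^{h-n/2}+\lambda^{n/2-h}\big).$$
This is least at $h=\lfloor n/2\rfloor$, where it equals $2/K_n$. The bound follows.

For $\theta=\frac12$, sharpness follows from Theorem 1 as $m\to\infty$. Now let $\theta<\frac12$ and $\Pr(\sigma_i=1)=1-\theta$ for all $i$.

For $n=1$, take $\ell_i(x)=(-1)^i(x-i)$. The probabilities of the $m+1$ intervals alternate between two values with ratio $\lambda$. The two unbounded intervals thus have conditional probability $O(1/m)$, and the conditional mean tends to 2.

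For $n=2$, let $m$ be odd and let the inequalities $\ell_i\ge0$, in cyclic order, define a regular $m$-gon. No two of the lines are parallel and no three are concurrent, so every nonempty $P$ is a region. At any point the negative $\ell_i$ form a cyclic interval. There are at most $m$ such intervals of each positive length, so
$$\Pr(P\ne\emptyset)\le(1-\theta)^m\Big(1+\frac{m\lambda}{1-\lambda}\Big).$$
For $0\le k\le(m-3)/2$, lines $i$ and $i+k+1$ meet at a point where exactly the $k$ intervening functions are negative. Hence
$$Ef_0(P)=m(1-\theta)^{m-2}\sum_{k=0}^{(m-3)/2}\lambda^k .$$
As $m\to\infty$, the conditional mean has lower limit at least $1/((1-\theta)^2\lambda)=\kappa$.

For general $n$, use $\lfloor n/2\rfloor$ copies of the planar system in disjoint variables, together with the one-dimensional system if $n$ is odd. The conditional means multiply, and their product tends to $K_n$. □

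## 5. Concluding remarks

The three bounds are governed by different configurations. General position is extremal for fair signs and a fixed number of constraints. Rectangular grids are extremal for bounded regions when $m\ge2n$. Products of polygons, with one extra interval factor in odd dimension, are asymptotically extremal for biased signs.

Several questions remain. We have not determined the best constant in Theorem 2 when $m<2n$, or in Theorem 3 for biased signs and fixed $m$. We have also not proved analogues of these two theorems for faces of positive dimension. For Theorem 2 the obstacle is that marked corners account for every extreme point of a degenerate region, but need not account for all its other faces.
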